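# THE DISTANCE BETWEEN SMOOTHED EMPIRICAL AND QUANTILE PROCESSES ON THE WHOLE UNIT INTERVAL

Claude

*Autonomous unpublished manuscript*

Csörgő and Horváth (1995) obtained limit laws for the supremum of the kernel-smoothed Bahadur–Kiefer process over compact subintervals of $(0,1)$. We take the supremum over all of $(0,1)$, for compactly supported kernels of bounded variation and densities satisfying conditions of Csörgő–Révész type. For intermediate bandwidths, under a growth bound on the hazard rate, their limit law extends if and only if an integral test is satisfied. We then assume that at each end the density-quantile function varies regularly with positive index, or has a positive limit and the kernel is nonnegative. Here we find the limit laws for all bandwidths tending to zero, along subsequences where necessary. The tails can change both the rate and the limit.

## 1. Introduction

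Let $F_n$ be the empirical distribution function of independent observations $X_1,\dots,X_n$ with distribution function $F$, density $f$ and quantile function $Q$. Put $g=f\circ Q$. For a kernel $K$ and a bandwidth $h=h(n)$, let

$$\tilde F_n(x)=\int K(u)F_n(x+uh)\,du,\qquad \tilde Q_n(t)=\inf\{x:\tilde F_n(x)\ge t\}.$$

The difference of the smoothed empirical and quantile processes is

$$\tilde\Delta_n(t)=n^{1/2}\{\tilde F_n(Q(t))-t\}-n^{1/2}g(t)\{Q(t)-\tilde Q_n(t)\}.\tag{1.1}$$

For its unsmoothed counterpart $\Delta_n$, Kiefer (1970) proved

$$n^{1/4}(\log n)^{-1/2}\sup_{0<t<1}|\Delta_n(t)|\to_{\mathscr D}\sup_{0<t<1}|B(t)|^{1/2},\tag{1.2}$$

where $B$ is a Brownian bridge. By Csörgő and Révész (1978), (1.2) holds for the uniform, normal, logistic and Cauchy laws alike.

Csörgő and Horváth (1995) showed that smoothing can change the rate and the limit in (1.2). Their Theorems 3.1–3.3 concern $\sup_{a\le t\le b}|\tilde\Delta_n(t)|$ with $0<a<b<1$ and $g$ bounded away from zero. Ralescu (1996) studied an almost sure law of Kiefer's type for smoothed processes, and Sun and Zhu (2021) gave representations under mixing. Fernandes, Guerre and Horta (2021) bounded the remainder in smoothed quantile regression on compact sets of levels. Ahidar-Coutrix (2026) treated all levels for unsmoothed directional quantiles. To our knowledge, the effect of the tails on the limit laws of

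$$S_n=\sup_{0<t<1}|\tilde\Delta_n(t)|$$

has not been determined.

We show that the four distributions above lead to four different limit theorems for $S_n$. Our conditions extend into the tails, but for a kernel of order $r$ they involve only $r$ derivatives of $f$. Theorems 3.2 and 3.3 of Csörgő and Horváth (1995) use $2r$ and $3r$. A related competition between the center and the tails was found by Giné, Koltchinskii and Zinn (2004) for weighted density estimators.

Section 2 contains the integral test, and Section 3 gives the limits under regular variation. Sections 4 and 5 contain the proofs.

## 2. Asymptotics for $S_n$: an integral test

Let $\tau(t)=\min(t,1-t)$ and $\lambda(t)=g(t)/\tau(t)$. We use the following conditions.

- **C.1.** $0<h(n)\to0$.
- **C.2.** $K$ has bounded variation, vanishes outside some $[-A,A]$, and $\int K=1$.
- **C.3.** For an integer $r\ge2$, $\int u^iK(u)\,du=0$ for $1\le i<r$, and $\int u^rK(u)\,du=r!\,u_r\ne0$.
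- **C.4.** $f$ is positive and $r$ times continuously differentiable on $(Q(0+),Q(1-))$, and $|f^{(j)}(Q(t))|\le Cg(t)\lambda^j(t)$ for $1\le j\le r$ and $0<t<1$.
- **C.5.** $g(s)\le Cg(t)$ and $g(1-s)\le Cg(1-t)$ for $0<s\le t\le1/2$.

The case $j=1$ of C.4 is the Csörgő–Révész condition, and C.5 is a form of their tail monotonicity assumption.

With $H(u)=\int_u^\infty K$, define $\sigma\ge0$ by

$$\sigma^2(k,\delta)=\int\{H(z/k)-H((z+\delta)/k)\}^2dz\quad(k>0),\qquad\sigma^2(0,\delta)=|\delta|.$$

Put

$$\mu=u_rf^{(r-1)}\circ Q,\qquad \nu=u_r^2\left\{\frac{f^{(r)}f^{(r-1)}}{f}-\frac{f'(f^{(r-1)})^2}{2f^2}\right\}\circ Q.$$

We distinguish three ranges of bandwidths, each with a rate $a_n$ and a process $\zeta$.

**H.1.** $n^{1/2}h\to c_1\in[0,\infty)$. Here
$$a_n=n^{-1/4}(\log n)^{1/2},\qquad\zeta(t)=\sigma(c_1g(t),B(t)).$$

**H.2.** $n^{1/2}h\to\infty$ and $n^{1/2}h^r\to c_0\in[0,\infty)$. Here
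$$a_n=\left(\frac{2\log(1/h)}{nh}\right)^{1/2},\qquad\zeta(t)=\|K\|_2\frac{|B(t)+c_0\mu(t)|}{g^{1/2}(t)}.$$

**H.3.** $n^{1/2}h^r\to\infty$ and $n^{1/2}h^{2r}/a_n\to\theta\in[0,1]$. Here
$$a_n=h^{r-1/2}(2\log(1/h))^{1/2}+n^{1/2}h^{2r},\qquad\zeta(t)=(1-\theta)\|K\|_2\frac{|\mu(t)|}{g^{1/2}(t)}+\theta|\nu(t)|.$$

Every subsequence of bandwidths has a further subsequence in one of these ranges. The limits of Csörgő and Horváth (1995) are $\sup_{[a,b]}\zeta$ under H.1 with $c_1=0$, under H.2, and under H.3 with $\theta\in\{0,1\}$. The last two subcases are separated by $n^{1/2}h^{r+1/2}\asymp(\log(1/h))^{1/2}$, so the logarithm in their condition (3.10) should carry a square root.

Our first result involves the integral

$$I(c)=\int_0^1\frac{\exp(-c\lambda(t))}{\tau(t)}\,dt.$$

**THEOREM 2.1.** *Suppose that C.1–C.5 and H.2 hold.*

(i) *If $I(c)<\infty$ for some $c>0$ and*
$$\sup_{0<t<1}\tau(t)\lambda^{2r-1/2}(t)<\infty,\tag{2.1}$$
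*then*
$$\left(\frac{nh}{2\log(1/h)}\right)^{1/2}S_n\to_{\mathscr D}\|K\|_2\sup_{0<t<1}\frac{|B(t)+c_0\mu(t)|}{g^{1/2}(t)},\tag{2.2}$$
*and the limit is almost surely finite.*

(ii) *If $I(c)=\infty$ for every $c>0$, the left side of (2.2) tends to infinity in probability.*

Part (i) applies to the normal law, and part (ii) to the logistic, lognormal and Student laws. We shall see that the exponent in (2.1) cannot be lowered.

## 3. Asymptotics for $S_n$: regularly varying tails

Following Parzen (1979), we classify tails by the index of $g$. The next condition, together with C.4, implies C.5.

- **C.6.** Each of $g(t)$ and $g(1-t)$ varies regularly as $t\downarrow0$, with its own index $\gamma\ge0$. If $\gamma=0$, the function has a finite positive limit and $K\ge0$.

We attach a rate $b_n$ and a variable $\xi$ to the left end. When $\gamma\ge1$ and H.2 or H.3 holds, let

$$t_n=\sup\{t\le1/2:\ nh^2g^2(t)\le t\}.$$

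**T.1.** If $\gamma>1$ and H.2 or H.3 holds, then, with a Wiener process $W$,
$$b_n=(t_n/n)^{1/4}(\log(nt_n))^{1/2},\qquad \xi=\sup_{s>0}\sigma(s^\gamma,W(s)).$$

**T.2.** Suppose $\gamma=1$, H.2 or H.3 holds, and $\int_0^{1/2}t^{-1}e^{-c\lambda(t)}dt=\infty$ for all $c>0$. For large $n$, define $\Lambda_n$ by
$$\int_{t_n}^{1/2}t^{-1}\exp(-\Lambda_n\lambda(t))\,dt=1,\tag{3.1}$$
and put
$$b_n=2\|K\|_2\{\Lambda_n\log(1/h)/(nh)\}^{1/2},\qquad\xi=1.$$

If $\gamma<1$, then $x_0=Q(0+)$ is finite. Put $\beta=1/(1-\gamma)$ and $\Psi(v)=\int K(u)(v+u)_+^\beta du$. For $v>0$, let $y(v)$ be the smallest root of $\Psi(y)=v^\beta$, and let

$$\chi(v)=\Psi(v)-v^\beta-\beta v^{\beta-1}(v-y(v)).$$

Let $D_n$ be the nonrandom function obtained from (1.1) on replacing $\tilde F_n$ by $\bar F_n=E\tilde F_n$, and $\tilde Q_n$ by the corresponding inverse $\bar Q_n$.

**T.3.** If $\gamma<1$ and $\beta<2r$, then $b_n=n^{1/2}F(x_0+h)$ and $\xi=\sup_{v>0}|\chi(v)|$.

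**T.4.** If $\gamma<1$ and $\beta=2r$, then $b_n=\sup_{0<t\le1/2}|D_n(t)|$ and $\xi=1$.

**T.5.** In all other cases, $b_n=0$ and $\xi=0$.

Call this pair $(b_{n,0},\xi_0)$. The pair $(b_{n,1},\xi_1)$ for the right end is defined in the same way from $-X_i$ and $K(-u)$, with largest roots as inverses.

**THEOREM 3.1.** *Suppose that C.1–C.4, C.6 and one of H.1–H.3 hold. Let $\omega_n=\max(a_n,b_{n,0},b_{n,1})$, and suppose, as can always be arranged along subsequences, that*
$$(a_n,b_{n,0},b_{n,1})/\omega_n\to(p,p_0,p_1).$$
*Then*
$$S_n/\omega_n\to_{\mathscr D}\max\Big\{p\sup_{0<t<1}\zeta(t),\ p_0\xi_0,\ p_1\xi_1\Big\}.\tag{3.2}$$
*Here $\zeta,\xi_0,\xi_1$ are independent, terms with coefficient zero are omitted, and the limit is almost surely finite.*

The constant $\xi$ in T.3 is positive if $K\ge0$ or $\beta$ is not an integer. We do not assert positivity otherwise. If the limit in (3.2) vanishes, the theorem gives only $S_n=o_P(\omega_n)$.

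For the standard logistic law, Theorem 3.1 gives, under H.2,

$$\left(\frac{nh}{\log(1/h)\log\log(nh^2)}\right)^{1/2}S_n\to_P2\|K\|_2.$$

The iterated logarithm has the same origin as in Darling and Erdős (1956). For the standard Cauchy law, again under H.2,

$$\frac{n^{1/3}(\pi h)^{1/6}}{\{\frac23\log(n/h)\}^{1/2}}\,S_n\to_{\mathscr D}\max_{i=0,1}\,\sup_{s>0}\sigma(s^2,W_i(s)),$$

with independent Wiener processes $W_0,W_1$. For $r=2$ and $h=n^{-1/4}$, the order is $n^{-7/24}(\log n)^{1/2}$, against $n^{-3/8}(\log n)^{1/2}$ on compact intervals.

For the uniform law and $K\ge0$, $S_n/(n^{1/2}h)$ converges in probability to a positive constant whenever $n^{3/4}h/(\log n)^{1/2}\to\infty$.

Finally, under H.2 with $c_0>0$, a noninteger $\beta<2r-1/2$ gives $b_n/a_n=h^{\beta-2r+1/2+o(1)}\to\infty$. Thus the exponent in (2.1) is sharp.

## 4. Proof of Theorem 2.1

The lemmas of this section assume C.1–C.5 and one of H.1–H.3. Throughout, $n$ is large, $L=\log n$, $\kappa=1/(8r)$, and $C$ denotes constants independent of $n$ and $t$. With $\varphi(q)=q^{r-1/2}(\log(1/q))^{1/2}$, each range of bandwidths satisfies

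$$n^{-1/2+2\kappa}+n^{1/2}h^{2r}+\varphi(h)+\min\{n^{-1/4},(nh)^{-1/2}\}=O(a_n).\tag{4.1}$$

Like Csörgő and Horváth (1995), we start from the approximation of Komlós, Major and Tusnády (1975). By that result and Lévy's modulus of continuity, there are Wiener processes $W$, depending on $n$, with the following property. For $B(t)=W(t)-tW(1)$, the event $\Omega_n$ on which

$$\sup_x|n^{1/2}(F_n(x)-F(x))-B(F(x))|\le Cn^{-1/2}L,\qquad \min_iF(X_i)\ge\frac1{nL},$$

$$|W(s)-W(t)|\le C\{L\max(|s-t|,1/n)\}^{1/2},\qquad0\le s,t\le1,\tag{4.2}$$

has probability tending to one. Pathwise estimates below are made on $\Omega_n$, and $\zeta$ is built from this $B$. With $Z(x)=\int K(u)W(F(x+uh))\,du$, we have

$$|F_n-F|\le C\{(LF/n)^{1/2}+L/n\},\qquad n^{1/2}(\tilde F_n-\bar F_n)=Z-W(1)\bar F_n+O(n^{-1/2}L).\tag{4.3}$$

We work with $S_n^0=\sup_{0<t\le1/2}|\tilde\Delta_n(t)|$. Replacing $X_i$, $K(u)$, $W(t)$ by $-X_i$, $K(-u)$, $W(1)-W(1-t)$ exchanges the two halves of $(0,1)$. It turns $\zeta(t)$ into $\zeta(1-t)$, and smallest roots of $\tilde F_n=t$ and $\bar F_n=t$ into largest roots. All arguments below apply to either choice of root.

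The number $\sigma(k,\delta)$ is the $L^2$ norm of the convolution of $k^{-1}K(\cdot/k)$ with the indicator of an interval of length $|\delta|$. Hence $\sigma$ is continuous on $[0,\infty)\times\mathbb R$, it is even and subadditive in $\delta$, and $\sigma(sk,s\delta)=s^{1/2}\sigma(k,\delta)$. Young's inequality and continuity of translation in $L^2$ give

$$\sigma(k,\delta)\le\min\{\|K\|_1|\delta|^{1/2},\|K\|_2|\delta|k^{-1/2}\},\qquad \lim_{\delta/k\to0}\frac{k^{1/2}\sigma(k,\delta)}{|\delta|}=\|K\|_2.\tag{4.4}$$

By C.4, $|(\log g)'(t)|\le C/\tau(t)$, so

$$(s/t)^C\le g(s)/g(t)\le(t/s)^C,\qquad 0<s\le t\le7/8.\tag{4.5}$$

For $t\le3/4$ write $x=Q(t)$, $g=g(t)$, $\lambda=\lambda(t)$ and $q=q(t)=h\lambda(t)$. Suppose $\lambda(|y-x|+Ah)$ is below a sufficiently small constant. Then (4.5), $Q'=1/g$ and Taylor's formula give

$$\begin{gathered}f(y)=g\{1+O(\lambda|y-x|)\},\qquad|\bar F_n(y)-F(y)|\le Ctq^r,\\ |\bar F_n'(y)-g|\le Cg(q^r+\lambda|y-x|).\end{gathered}\tag{4.6}$$

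Fix a small $\eta>0$ and put

$$e_n^*=\max\big(n^{-1+\kappa},\ \sup\{t\le1/2:q(t)>\eta\}\big),$$

with $\sup\emptyset=0$. Let $e_n$ be the smallest integer power of 2 that is at least $4\|K\|_1e_n^*$. Then $e_n\to0$.

**LEMMA 4.1.** *For $e_n\le t\le1/2$,*
$$g|x-\bar Q_n(t)|\le Ctq^r,\qquad g|x-\tilde Q_n(t)|\le C\{tq^r+(Lt/n)^{1/2}\}.\tag{4.7}$$
*For $0<t\le e_n$, both inverses are at most $Q(2e_n)$, and*
$$|\tilde\Delta_n(t)|+|D_n(t)|\le Cn^{1/2}e_n.\tag{4.8}$$

**PROOF.** Let $G$ be $\tilde F_n$ or $\bar F_n$. For $e_n^*\le s\le3/4$, (4.3) and (4.6) give

$$|G(Q(s))-s|\le C\{sq^r(s)+(Ls/n)^{1/2}\}\le C\eta s.$$

Here $C$ does not depend on $\eta$, and the square root is absent for $\bar F_n$. Also, $|G|\le3\|K\|_1e_n^*<e_n$ to the left of $Q(e_n^*)$. Since $G-F\to0$ uniformly, $G>1/2$ to the right of $Q(3/4)$. Thus, for $e_n\le t\le1/2$, every root of $G=t$ is some $Q(s)$ with $|s-t|\le C\eta s$. The last display and (4.5) now give (4.7).

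Let $t\le e_n$ and $G(y)=t$. The same bounds give $|G(x)|\le Ce_n$ and $y\le Q(2e_n)$. By C.5,

$$g(t)(y-x)\le\int_t^{2e_n}\frac{g(t)}{g(s)}\,ds\le Ce_n,\qquad hg(t)\le Chg(e_n)\le Ce_n.$$

Put $s=F(y+Ah)$. It remains to bound $g(t)(Q(t)-Q(s))$ when $s<t$, and by (4.5) this is at most $t(t/s)^C$. If $G=\bar F_n$, then $t\le\|K\|_1s$. If $G=\tilde F_n$, then

$$0<t\le\|K\|_1F_n(y+Ah)\le C(s+L/n).$$

So $s\ge t/C$ when $t\ge L^2/n$, and $s\ge1/(nL)$ always. In all cases $t(t/s)^C\le Ct+L^C/n\le Ce_n$. □

For $e_n\le t\le1/2$ define

$$\ell(t)=\log\min\{1/q,(nt)^{1/2}\},\qquad\delta_n(t)=n^{-1/2}B(t)+\bar F_n(Q(t))-t,$$

$$Y_n(t)=(2\ell(t))^{1/2}\sigma(hg,\delta_n(t)),\qquad v_n(t)=\min\{(t/n)^{1/4},(nh\lambda)^{-1/2}\},$$

$$R_n(t)=L^{-1/2}\{v_n(t)+t^{1/2}q^{r-1/2}\}+n^{\kappa/4}\{t^{1/2}q^r+n^{-1/2}\}.$$

Divide each interval $[2^{-j-1},2^{-j}]\subset[e_n,1/2]$ into $\lceil L^{11}\rceil$ equal parts, called blocks. There are $O(L^{12})$ blocks.

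The next lemma is the main step. Reducing a random displacement to deterministic ones is an idea familiar from proofs of Kiefer's theorem [cf. Deheuvels and Mason (1990) and Einmahl (1996)]. Here it must be done simultaneously at all scales of $t$.

**LEMMA 4.2.** *On $[e_n,1/2]$ we have*
$$|D_n(t)|\le Cn^{1/2}tq^{2r}.\tag{4.9}$$
*For each $\varepsilon\in(0,1)$, with probability tending to one,*
$$\Big|\sup_{s\in J}\{\pm(\tilde\Delta_n(s)-D_n(s))\}-Y_n(t)\Big|\le\varepsilon Y_n(t)+R_n(t)\tag{4.10}$$
*for all blocks $J$, all $t\in J$ and both signs.*

**PROOF.** *Step 1: reduction to increments of $Z$.* Put $\tilde d=x-\tilde Q_n(t)$, $\bar d=x-\bar Q_n(t)$ and

$$\psi(d)=n^{1/2}\{\bar F_n(x)-\bar F_n(x-d)-gd\}.$$

Then $D_n(t)=\psi(\bar d)$, and (4.6) gives $|\psi'(d)|\le Cn^{1/2}g(q^r+\lambda|d|)$. With (4.7), this proves (4.9).

Between the two roots $\bar F_n'\ge g/2$, and

$$\bar F_n(x-\bar d)-\bar F_n(x-\tilde d)=(\tilde F_n-\bar F_n)(x-\tilde d)=O((Lt/n)^{1/2}).$$

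Hence $|\psi(\tilde d)-\psi(\bar d)|\le C\{(Lt)^{1/2}q^r+Ln^{-1/2}\}$. Since $\tilde\Delta_n(t)=n^{1/2}\{\tilde F_n(x)-\tilde F_n(x-\tilde d)-g\tilde d\}$, (4.3) and (4.7) yield

$$\tilde\Delta_n(t)-D_n(t)=Z(x)-Z(x-\tilde d)+O\big(L(t^{1/2}q^r+n^{-1/2})\big).\tag{4.11}$$

The error is uniformly $o(R_n(t))$.

Suppose $\ell<L^{1/2}$ at the left endpoint of $J$. Then $q\ge C^{-1}\exp(-L^{1/2})$ on $J$. Both $Y_n(t)$ and the increment of $Z$ in (4.11) are $O((Lt)^{1/2})=o(R_n(t))$, so (4.10) holds. We may therefore assume $\ell\ge L^{1/2}$ at that endpoint. Then $q$ and $(nt)^{-1}$ are uniformly smaller than every negative power of $L$.

*Step 2: freezing the displacement.* From now on $t,g,q,\ell$ denote values at the left endpoint of $J$. Put

$$k=hg,\qquad m=k+(t/n)^{1/2},\qquad\rho=tq^r+(t/n)^{1/2}.$$

Then $\rho\le m$, $t/m\asymp e^\ell$, and $\rho m^{-1/2}\le v_n(t)+t^{1/2}q^{r-1/2}$. Errors of order $L^{-1}\rho m^{-1/2}$ are therefore $o(R_n)$ on $J$.

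By (4.2) and (4.6), $|\delta_n(t)|\le CL^{1/2}\rho$, and $\delta_n(s)=\delta_n(t)+O(L^{-5}\rho)$ for $s\in J$. Consider the identity

$$\bar F_n(Q(s))-\bar F_n(\tilde Q_n(s))=\bar F_n(Q(s))-s+(\tilde F_n-\bar F_n)(\tilde Q_n(s)).$$

By (4.6) and (4.7), its left side is $g\tilde d(s)+O(L^{-5}\rho)$. By (4.2) and (4.3), its right side is $\delta_n(s)+O(L(m/n)^{1/2})=\delta_n(s)+O(L^{-5}\rho)$. Let $\delta^*$ be the multiple of $L^{-5}\rho$ nearest to $\delta_n(t)$. Using also the homogeneity and subadditivity of $\sigma$ and (4.4), we obtain, for $s\in J$,

$$g\tilde d(s)=\delta^*+O(L^{-5}\rho),\qquad Y_n(s)=(2\ell)^{1/2}\sigma(k,\delta^*)+O(L^{-1}\rho m^{-1/2}).\tag{4.12}$$

*Step 3: discretization.* For $x\in Q(J)$ and $|\delta|\le L\rho$, let $\Gamma(x,\delta)=Z(x)-Z(x-\delta/g)$. We claim that $g|x-x'|\le L^{-5}m$ and $|\delta-\delta'|\le CL^{-5}\rho$ imply

$$|\Gamma(x,\delta)-\Gamma(x',\delta')|\le CL^{-1}\rho m^{-1/2}.\tag{4.13}$$

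If $k\le(t/n)^{1/2}$, then $\rho\asymp m$, and the claim follows from (4.2). Otherwise $m\asymp k$, and we use

$$Z'(y)=-h^{-1}\int W(F(y+uh))\,dK(u).$$

The measure $dK$ has finite variation and total mass zero. On the relevant range, (4.2) gives $|Z'|\le Ch^{-1}(Lk)^{1/2}$. It also gives $|Z'(y)-Z'(y')|\le Ch^{-1}L^{-2}k^{1/2}$ when $g|y-y'|\le L^{-5}m$. Since $\Gamma(x,\delta)=\int_0^{\delta/g}Z'(x-u)\,du$, (4.13) follows.

*Step 4: Gaussian maxima.* Take a grid of mesh $L^{-5}m/g$ in $Q(J)$. It has at most $Ce^\ell$ points. Fix a deterministic multiple $\delta$ of $L^{-5}\rho$ in $[-L\rho,L\rho]$. We have

$$\Gamma(x,\delta)=\int\left\{H\Big(\frac{z-x}h\Big)-H\Big(\frac{z-x+\delta/g}h\Big)\right\}dW(F(z)),$$

and the integrand vanishes unless $g|z-x|\le2Lm$. Thus $\Gamma(x,\delta)$ is centered normal with variance $(1+o(1))\sigma^2(k,\delta)$, uniformly. Moreover, the grid contains at least $C^{-1}L^{-12}e^\ell$ points at which these variables are independent.

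Apply a union bound for the upper estimate and independence for the lower one. For either sign, the maximum of $\pm\Gamma(\cdot,\delta)$ over the grid lies between $(1-\varepsilon)(2\ell)^{1/2}\sigma(k,\delta)$ and $(1+\varepsilon)(2\ell)^{1/2}\sigma(k,\delta)$, except with probability at most

$$Ce^{-\varepsilon\ell}+\exp(-C^{-1}L^{-12}e^{\varepsilon\ell}).$$

There are $O(L^{18})$ pairs $(J,\delta)$, and $\ell\ge L^{1/2}$. So, with probability tending to one, the estimates hold for all pairs, and in particular for $\delta=\delta^*$. Now (4.10) follows from (4.11)–(4.13). □

Below, $a$ runs through the numbers $2^{-j}$, $j\ge2$. We write $U_n(a)=o^*(\omega_n)$ if, for every $\varepsilon>0$,

$$\lim_{a\to0}\limsup_{n\to\infty}P\{|U_n(a)|>\varepsilon\omega_n\}=0.$$

**LEMMA 4.3.** *For fixed $a$,*
$$a_n^{-1}\sup_{a\le t\le1/2}|\tilde\Delta_n(t)|=\sup_{a\le t\le1/2}\zeta(t)+o_P(1).$$

**PROOF.** All estimates are uniform on $[a,1/2]$. By (4.1), $R_n=o(a_n)$. Taylor's formula gives

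$$\bar F_n(x)-t=h^r(\mu+o(1)),\qquad g\bar d=h^r(\mu+o(1)),\qquad \bar F_n'(x)-g=h^r(u_rf^{(r)}(x)+o(1)).$$

Since $\bar F_n''\to f'$ locally uniformly, expanding $\psi$ to second order gives

$$D_n=n^{1/2}h^{2r}(\nu+o(1)).\tag{4.14}$$

Thus $D_n/a_n$ tends to $0$ under H.1 and H.2, and to $\theta\nu$ under H.3.

Under H.1, $2\ell\sim L$, and homogeneity and continuity of $\sigma$ give $Y_n/a_n=\zeta+o_P(1)$. Under H.2 and H.3, $\ell\sim\log(1/h)$ and $\delta_n/h\to_P0$, so the limit in (4.4) applies. In all cases $(|D_n|+Y_n)/a_n=\zeta+o_P(1)$. The oscillation of $D_n$ on a block is $o(a_n)$, so (4.10), used with both signs, completes the proof. □

To describe the tail, put

$$T_n(a)=\sup_{e_n\le t\le a}Y_n^0(t),\qquad Y_n^0(t)=(2\ell(t))^{1/2}\sigma(hg(t),n^{-1/2}B(t)),$$

$$v_n=\sup_{e_n\le t\le1/2}v_n(t),\qquad w_{n,j}(a)=\sup_{0<t\le a}t\min(1,q(t))^j.$$

**LEMMA 4.4.** *Let $\omega_n\ge a_n$. Suppose that*

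(a) *$v_n=O(\omega_n)$;*

(b) *$n^{1/2}w_{n,2r}(1/2)=O(n^\kappa\omega_n)$;*

(c) *either $t\lambda^{2r-1}(t)\to0$ as $t\to0$, or $Lw_{n,2r-1}(1/2)=o(\omega_n^2)$.*

*Then*
$$\sup_{e_n\le t\le a}|\tilde\Delta_n(t)-D_n(t)|=(1+o_P(1))T_n(a)+o^*(\omega_n).\tag{4.15}$$
*The left side may be replaced by $\sup_{0<t\le a}|\tilde\Delta_n(t)|$ if, in addition,*

(d) *$n^{1/2}w_{n,2r}(a)=o^*(\omega_n)$.*

**PROOF.** Subadditivity, (4.4) and (4.6) give $|Y_n-Y_n^0|\le Ct^{1/2}\varphi(q)$. The supremum of this bound over $[e_n,a]$ is $o^*(\omega_n)$ under the first alternative in (c), by (4.1) and

$$\varphi(h\lambda)\le\max(1,\lambda)^{r-1/2}\varphi(h).$$

Under the second alternative, use instead $|Y_n-Y_n^0|\le C(Ltq^{2r-1})^{1/2}$.

Both arguments also control the term $t^{1/2}q^{r-1/2}$ in $R_n$. The other terms of $R_n$ are $o(\omega_n)$ by (a), (b) and (4.1), since $w_{n,2r}(1/2)=O(n^{-\kappa}\omega_n^2)$. So (4.10) gives (4.15). The last assertion follows from (4.8), (4.9) and $e_n\le C\{n^{-1+\kappa}+w_{n,2r}(a)\}$. □

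**PROOF OF THEOREM 2.1.** We use the following result of Csörgő, Csörgő, Horváth and Mason (1986). For positive nondecreasing $\phi$, we have $\limsup_{t\downarrow0}|W(t)|/\phi(t)<\infty$ a.s. if and only if $\int_0^{1/2}t^{-1}\exp(-c\phi^2(t)/t)\,dt<\infty$ for some $c>0$.

Take $\phi^2(t)=\sup_{s\le t}g(s)$, which is comparable to $g(t)$ by C.5. Write $B(t)=(1-t)W^*(t/(1-t))$ with a Wiener process $W^*$, and use (4.5). It follows that $\sup_{t\le1/2}|B(t)|/g^{1/2}(t)<\infty$ a.s. if and only if

$$\int_0^{1/2}t^{-1}e^{-c\lambda(t)}dt<\infty\quad\text{for some }c>0.\tag{4.16}$$

(i) By (4.5), the integral in (4.16) over $[t,2t]$ is at least $e^{-C\lambda(t)}\log2$. Hence $\lambda(t)\to\infty$ as $t\to0$, and $\ell\le\log(1/h)+C$. By (4.4),

$$v_n=O((nh)^{-1/2}),\qquad T_n(a)\le(1+o(1))\|K\|_2\left(\frac{2\log(1/h)}{nh}\right)^{1/2}\sup_{t\le a}\frac{|B(t)|}{g^{1/2}(t)}.\tag{4.17}$$

Condition (2.1) gives $t\lambda^{2r-1}(t)\to0$ and

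$$n^{1/2}w_{n,2r}(1/2)\le Cn^{1/2}h^{2r-1/2}=O((nh)^{-1/2})=o(a_n).$$

So (a)–(d) hold with $\omega_n=a_n$. Also $|\mu|/g^{1/2}\le C(t\lambda^{2r-1})^{1/2}\to0$. Lemmas 4.3 and 4.4 give

$$\sup_{[a,1/2]}\zeta+o_P(1)\le S_n^0/a_n\le\sup_{(0,1/2]}\zeta+o^*(1).$$

The law of $\zeta$ does not depend on $n$, and its supremum is finite. Letting $a\to0$, we get

$$S_n^0/a_n=\sup_{(0,1/2]}\zeta+o_P(1).\tag{4.18}$$

Together with its reflection, this proves (2.2).

(ii) We may assume that (4.16) fails. By Blumenthal's law, the event $\{\limsup_{t\to0}\zeta(t)<\infty\}$ has probability zero or one. If the probability were one, the same would hold with $-B$ in place of $B$. The triangle inequality would then bound $|B|/g^{1/2}$ near zero, a contradiction. Thus $\sup_{[a,1/2]}\zeta\uparrow\infty$ a.s. as $a\to0$, and Lemma 4.3 gives the result. □

## 5. Proof of Theorem 3.1

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions [Bingham, Goldie and Teugels (1987), Section 1.5]. It suffices to argue along subsequences.

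We begin with T.1 and T.2. Put $\vartheta(t)=nh^2g^2(t)/t$ and $\lambda_n^*=\inf_{[t_n,1/2]}\lambda$. Then $\vartheta(t_n)=1$ and

$$t_n=(nh^2)^{-1/(2\gamma-1)+o(1)},\qquad (t_n/n)^{1/2}=hg(t_n)=\frac1{nh\lambda(t_n)},\qquad v_n^2\le\frac1{nh\lambda_n^*}.\tag{5.1}$$

If $h\le n^{-2\kappa}$, then $t_n\ge n^{-1+3\kappa}$. In that case also $e_n\asymp n^{-1+\kappa}$, because $\lambda\le n^{o(1)}$ on $[1/n,1/2]$. In particular, $e_n/t_n\to0$.

**LEMMA 5.1.** *In case T.1, let $W_n(s)=t_n^{-1/2}W(t_ns)$ and*
$$\xi^{(n)}=\sup_{0<s\le1/(2t_n)}\sigma(s^\gamma,W_n(s)).$$
*Then $\xi^{(n)}\to_{\mathscr D}\xi<\infty$, $v_n=O(\omega_n)$, and $T_n(a)=b_n\xi^{(n)}+o_P(\omega_n)$ for fixed $a$.*

**PROOF.** By (4.4), $\sigma(s^\gamma,W(s))\to0$ a.s. as $s\to0$ and as $s\to\infty$. This gives the first assertion. The second follows from (5.1) and Potter's bound $\lambda_n^*\ge\lambda(t_n)/C$.

If $h>n^{-2\kappa}$, then $a_n\ge1$, while $b_n\to0$ and $T_n(a)=O_P(n^{-1/4}L^{1/2})$. So assume $h\le n^{-2\kappa}$. By homogeneity,

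$$\frac{Y_n^0(t_ns)}{b_n}=\left(\frac{2\ell(t_ns)}{\log(nt_n)}\right)^{1/2}\sigma\left(\frac{g(t_ns)}{g(t_n)},\,W_n(s)-t_n^{1/2}sW(1)\right).$$

The first factor is bounded. It tends to one uniformly on $[1/M,M]$, because $1/q(t_n)=(nt_n)^{1/2}$. On that interval the whole expression is therefore $\sigma(s^\gamma,W_n(s))+o_P(1)$, uniformly.

For $s\le1/M$ the expression is at most $C(|W_n(s)|+s|W(1)|)^{1/2}$. For $M\le s\le1/(2t_n)$ and a fixed $\gamma'\in(1,\gamma)$, Potter's bound and (4.4) show that it is at most

$$Cs^{-\gamma'/2}(|W_n(s)|+s^{1/2}|W(1)|).$$

The suprema of both bounds tend to zero in probability as $M\to\infty$, uniformly in $n$. □

**LEMMA 5.2.** *In case T.2, $v_n=O(\omega_n)$ and $T_n(a)=b_n+o_P(\omega_n)$ for fixed $a$.*

**PROOF.** Divergence of the integral implies $\Lambda_n\to\infty$. We claim that $z_n=\Lambda_n\lambda_n^*\to\infty$ as well. Otherwise, along a subsequence, $\Lambda_n\lambda(s_n)\le C$ for some $s_n\ge t_n$ with $s_n\to0$. Integrating over $[s_n,Ms_n]$ in (3.1) and using slow variation would give $1\ge e^{-2C}\log M$ for every $M$, which is impossible.

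By (3.1), $z_n\le\log\log(1/t_n)$, so $\Lambda_n=n^{o(1)}$. By (5.1), $v_n^2\le\Lambda_n/(nhz_n)=o(b_n^2)$. The case $h>n^{-2\kappa}$ is settled as in Lemma 5.1, so assume $h\le n^{-2\kappa}$.

Since $\sup_{t\le t_n}|B(t)|=O_P(t_n^{1/2})$, (4.4) and (5.1) give

$$\sup_{e_n\le t\le t_n}Y_n^0(t)=O_P((t_n/n)^{1/4}L^{1/2})=o_P(b_n).$$

The supremum over $[a,1/2]$ is also $o_P(b_n)$, because $\Lambda_n\to\infty$. It remains to prove $\sup_{[t_n,1/2]}Y_n^0/b_n\to_P1$. On this interval we have, uniformly, $\ell\sim\log(1/h)$ and $t|W(1)|=o_P((\Lambda_ng(t))^{1/2})$.

For the upper bound, divide $[t_n,1/2]$ into intervals of equal logarithmic length. By (4.5), this length can be kept bounded away from zero while $g$ and $\lambda$ vary by a factor at most $1+\varepsilon$ on each interval. The reflection principle, applied at the right endpoints, gives

$$P\left\{\sup_{t_n\le t\le1/2}\frac{W^2(t)}{2\Lambda_ng(t)}>(1+\varepsilon)^3\right\}\le C_\varepsilon\int_{t_n}^{1/2}\frac{e^{-(1+\varepsilon)\Lambda_n\lambda(t)}}t\,dt\le C_\varepsilon e^{-\varepsilon z_n}.\tag{5.2}$$

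With (4.4), this proves the upper bound.

For the lower bound, let $E_n=\{t\in[t_n,1/2]:\Lambda_n\lambda(t)\le\varepsilon\vartheta(t)\}$. Outside $E_n$, the integrand in (3.1) is at most $t^{-1}\exp(-z_n/2-\varepsilon\vartheta(t)/2)$. Since $\vartheta(t)\ge C^{-1}(t/t_n)^{1/2}$, the integral over $E_n$ tends to one. Averaging over $s_0\in[\varepsilon,1]$ with respect to $ds_0/s_0$, we find a progression $s_j=s_0\varepsilon^j$ such that

$$\sum_{s_j\in E_n}e^{-\Lambda_n\lambda(s_j)}\ge\frac1{2\log(1/\varepsilon)}.$$

For $s_j\in E_n$, the events

$$W(s_j)-W(s_{j+1})\ge(1-\varepsilon)^{3/2}(2\Lambda_ng(s_j))^{1/2}$$

are independent and have probabilities at least $\exp\{-(1-\varepsilon)\Lambda_n\lambda(s_j)\}$. The sum of these probabilities tends to infinity, so one of the events occurs with probability tending to one.

Given the first such index $j$, the variable $s_j^{-1/2}W(s_{j+1})$ is $N(0,\varepsilon)$. It is thus negligible compared with $(\Lambda_n\lambda(s_j))^{1/2}$. Together with (5.2), this gives, with probability tending to one,

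$$2(1-\varepsilon)^4\Lambda_ng(s_j)\le B^2(s_j)\le3\Lambda_ng(s_j).$$

As $s_j\in E_n$, the second inequality implies $n^{-1/2}|B(s_j)|/(hg(s_j))\le(3\varepsilon)^{1/2}$. Apply the limit in (4.4) at $s_j$ and let $\varepsilon\to0$. □

We next record a bound for the other cases. We have

$$v_n=O(a_n),\qquad T_n(a)=o^*(a_n)\tag{5.3}$$

under H.1, under H.3 with (4.16), and whenever $\gamma<1$. Under H.1 this follows from $T_n(a)\le Ca_n\sup_{t\le a}|B(t)|^{1/2}$. Otherwise it follows from (4.17), whose proof used only (4.16). Note that $\gamma<1$ implies both (4.16) and $B(t)/g^{1/2}(t)\to0$ a.s.

**LEMMA 5.3.** *In cases T.3 and T.4,*
$$\sup_{0<t\le a}|\tilde\Delta_n(t)|=\sup_{0<t\le a}|D_n(t)|+o^*(\omega_n).\tag{5.4}$$
*In case T.3, moreover, $\sup_{0<t\le a}|D_n(t)|=b_n\xi+o(\omega_n)$.*

**PROOF.** Karamata's theorem gives $\lambda(t)\sim\beta/(Q(t)-x_0)$, and $F(x_0+\cdot)$ varies regularly with index $\beta$. Put $\pi_n=F(x_0+h)$. Then $e_n\le C\max(\pi_n,n^{-1+\kappa})$.

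*Step 1: the function $\chi$.* Apply the expansion (4.14) to the function $x^\beta$ at $x=1$, with bandwidth $1/v$. It gives

$$\lim_{v\to\infty}v^{2r-\beta}\chi(v)=\frac{u_r^2}{2\beta}\{\beta(\beta-1)\cdots(\beta-r+1)\}^2(\beta-2r+1).$$

So $\chi^*=\sup|\chi|$ is finite, and it is positive if $\beta=2r$ or $\beta$ is not an integer.

If $\beta>1$, then $\chi(0+)=\Psi(0)$, which is positive for $K\ge0$. If $\beta=1$, then $K\ge0$ and $y(0+)=-A_+$, where $A_+$ is the right endpoint of the support of $K(u)\,du$. In that case $\chi(0+)=\int u_+K(u)\,du-A_+<0$. This also proves the positivity statement following Theorem 3.1.

*Step 2: the boundary layer.* Suppose $\pi_n\ge n^{-1+\kappa}$. Fix $M$, and let $G$ be $\tilde F_n$ or $\bar F_n$. Write $t=F(x_0+hv)$ for $0<v\le M$. Let $x_0+hy_n(v)$ be the inverse of $G$ at $t$, and let $n^{1/2}\pi_n\chi_n(v)$ be $\tilde\Delta_n(t)$ or $D_n(t)$, respectively. We show that

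$$\sup_{v<M}|\chi(v)|-o(1)\le\sup_{v\le M}|\chi_n(v)|\le\chi^*+o(1).\tag{5.5}$$

Regular variation and (4.3) give $G(x_0+h\,\cdot)/\pi_n\to\Psi$ locally uniformly on $\mathbb R$. Also $t/\pi_n\to v^\beta$ uniformly on $(0,M]$, and $hg(t)/\pi_n\to\beta v^{\beta-1}$ uniformly on each $[v_0,M]$ with $v_0>0$. The functions $y_n$ are nondecreasing and at least $-A$, and they are uniformly bounded above by Lemma 4.1. Hence, for fixed $\varepsilon<v_0$ and large $n$,

$$y(v-\varepsilon)\le y_n(v)\le y(v+\varepsilon),\qquad v_0\le v\le M.$$

Consequently $\chi(v-\varepsilon)\le\chi_n(v)\le\chi(v+\varepsilon)$, up to a uniform error that vanishes when $n\to\infty$ and then $\varepsilon\to0$. This gives the upper bound in (5.5) on $[v_0,M]$. Applied at $v\pm\varepsilon$, it gives the lower bound.

It remains to treat $v\le v_0$. If $\beta>1$, C.5 gives $hg(t)/\pi_n\le Cv_0^{\beta-1}$. If $\beta=1$, then $hg(t)/\pi_n\to1$ uniformly, and $y(0+)\le y_n(v)\le y_n(v_0)$. In either case $\sup_{v\le v_0}|\chi_n(v)-\chi(0+)|$ vanishes when $n\to\infty$ and then $v_0\to0$. This proves (5.5).

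*Step 3: the remaining levels.* We always have $n^{1/2}\pi_n=O(\omega_n)$. In T.3 this holds by definition. In T.4 it follows from (5.5) and $\chi^*>0$, or from (4.1) when $\pi_n<n^{-1+\kappa}$. For $j\ge\beta$, Potter's bound and (4.1) now give

$$w_{n,j}(1/2)\le\pi_n^{1-o(1)}\le n^{o(1)}\max(\pi_n,1/n)\le n^{-1/2+o(1)}\omega_n\le n^{-2\kappa+o(1)}\omega_n^2.$$

This verifies (b) of Lemma 4.4, and also (c) if $\beta\le2r-1$. If $\beta>2r-1$, the first alternative in (c) holds. By (5.3),

$$\sup_{e_n\le t\le a}|\tilde\Delta_n(t)-D_n(t)|=o^*(\omega_n).\tag{5.6}$$

In T.3, (4.9) and Potter's bound also give, for $M\ge1$,

$$|D_n(t)|\le Cn^{1/2}\pi_nM^{(\beta-2r)/2},\qquad \max\{e_n,F(x_0+Mh)\}\le t\le1/2.\tag{5.7}$$

If $\pi_n<n^{-1+\kappa}$, then $n^{1/2}e_n=o(a_n)$, and both assertions follow from (4.8), (5.6) and (5.7) with $M=1$. Otherwise $F(x_0+Mh)\ge e_n$ for a sufficiently large fixed $M$. Both assertions then follow from (5.5)–(5.7) on letting $M\to\infty$. □

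**PROOF OF THEOREM 3.1.** Outside case T.1, put $\xi^{(n)}=\xi$. We show that

$$S_n^0/\omega_n=\max\Big\{p\sup_{(0,1/2]}\zeta,\ p_0\xi^{(n)}\Big\}+o_P(1).\tag{5.8}$$

If $\gamma=1$, H.2 holds and (4.16) is satisfied, then (2.1) holds on $(0,1/2]$, and (5.8) follows from (4.18). In every other case we first prove

$$S_n^0/\omega_n=\max\Big\{p\sup_{[a,1/2]}\zeta,\ p_0\xi^{(n)}\Big\}+o^*(1).\tag{5.9}$$

Suppose $\gamma\ge1$ or $\beta>2r$. Then $t\lambda^{2r}(t)\to0$, and

$$n^{1/2}w_{n,2r}(a)\le n^{1/2}h^{2r}\sup_{t\le a}t\lambda^{2r}(t).$$

By (4.1), conditions (b)–(d) of Lemma 4.4 hold. Condition (a) and the behavior of $T_n(a)$ are given by Lemma 5.1, Lemma 5.2 or (5.3). With Lemma 4.3, this proves (5.9).

In T.3, (5.9) follows from Lemmas 4.3 and 5.3. The same lemmas apply in T.4. Indeed, (4.14) gives

$$\omega_n^{-1}\sup_{[a,1/2]}|D_n|\le p\sup_{[a,1/2]}\zeta+o(1),$$

so $\sup_{t\le a}|D_n(t)|$ may be replaced by $b_n$ inside the maximum.

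By (5.9), $S_n^0/\omega_n$ is bounded in probability. If $p>0$, Lemma 4.3 therefore forces $\sup_{(0,1/2]}\zeta<\infty$ a.s. Letting $a\to0$ gives (5.8).

Finally, combine (5.8) with its reflection. The variable $\xi^{(n)}$ is random only in T.1. Its left and right versions depend on the increments of $W$ on $[0,1/2]$ and $[1/2,1]$, respectively, so they are independent. If T.1 occurs under H.3, then $\zeta$ is nonrandom. If it occurs under H.2, then (5.1) gives $a_n^2/b_n^2=O(\lambda(t_n))\to0$, so $p=0$. The terms that remain in the maximum are thus independent, and (3.2) follows. □
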